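# Sharp Gains of Adaptivity in Binary Hypothesis Testing via Budget Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In active binary hypothesis testing, a learner runs $n$ experiments from a given set and then decides which of two known models is true. Choosing the experiments adaptively does not improve the error exponent, which leaves open the factor by which it can reduce the error. We determine this factor by treating the error as a static risk criterion on a budget-augmented state. For a finite set of experiments, the answer depends on the number $m$ of distinct Chernoff tilts among those attaining the best exponent. The factor is at most polynomial for $m\le2$. When the tilt determines the tilted variance, it is $\Theta(1)$ for $m=1$ and $\Theta(n)$ for $m=2$. For $m\ge3$ it is $\exp((\kappa+o(1))n^{1/3})$, with $\kappa$ explicit. For infinite sets it can be $\exp(\Theta(\sqrt n))$, and this order is the largest possible. To our knowledge, these are the first matching bounds on this factor, and the first examples in which it is superpolynomial.

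## 1 Introduction

Selecting experiments to distinguish two hypotheses is a basic problem of active learning, going back to Bradt and Karlin (1956) and Chernoff (1959). With $n$ experiments, the optimal error is $e^{-nC+o(n)}$, where $C$ is the largest Chernoff information of a single experiment. Repeating that experiment attains this rate, so adaptivity is useless at the level of exponents (Hayashi, 2009; Nitinawarat et al., 2013).

The term $o(n)$ is much less understood. The best fixed design has error $\Theta(n^{-1/2}e^{-nC})$. For adaptive designs, a martingale change of measure gives only the lower bound $e^{-nC-O(\sqrt n)}$. These bounds allow the gain from adaptivity to be anything from a constant to $e^{O(\sqrt n)}$.

Risk-sensitive reinforcement learning suggests where to look. In their work on optimized certainty equivalents, Wang et al. (2026) contrast dynamic criteria, which have Markovian optimal policies, with static criteria, which apply one utility to a cumulative sum. A static criterion can reward dependence on the history, and one scalar, the *budget*, captures that dependence. Testing has both forms. The Chernoff bound is an entropic criterion that factorizes over time, whereas the true error is a static utility of the cumulative log-likelihood ratio. This leads to our question:

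> *By what factor can adaptive experiments reduce the error of a binary test, and which property of the experiments determines it?*

There are three difficulties. First, the effect is invisible in exponents. Second, different experiments are analyzed under different changes of measure, so no single tilted random walk describes an adaptive policy. Third, a lower bound must exclude policies that briefly use inferior experiments to steer the posterior.

**Our Contributions.**

- We give budget-dependent policies that beat every fixed design by a factor $\Omega(n)$ when there are two optimal tilts, and by $\exp(\Omega(n^{1/3}))$ when there are three or more.
- We prove lower bounds for all policies. They identify exactly when the gain is polynomial, and they match the constant in front of $n^{1/3}$.
- We obtain the order of the optimal error, $n^{-3/2}e^{-nC}$, for identifying the better of two Bernoulli arms whose known means do not sum to one.
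- We show that the general bound $e^{O(\sqrt n)}$ is attained by a one-parameter family of coin experiments.

### 1.1 Related Works

The closest results establish equality of the adaptive and nonadaptive exponents (Berlekamp, 1964; Hayashi, 2009; Polyanskiy and Verdú, 2011; Nitinawarat et al., 2013). Analogues hold for decentralized detection (Tay, 2012) and quantum detectors (Hirche et al., 2017). Harrow et al. (2010) give strict improvements at finite $n$, and Dong et al. (2020) do so for the related problem of composing private mechanisms. Naghshvar and Javidi (2013) study gains when the sample size is random.

Budget augmentation is due to Bäuerle and Ott (2011). We take from Wang et al. (2026) the comparison of static and dynamic criteria and the use of a utility-reweighted kernel, which they credit to Xu et al. (2023). We use none of their theorems.

Our proofs compare a Bellman recursion with explicit subsolutions and supersolutions, a standard method (Barles and Souganidis, 1991). The scale $n^{1/3}$ and the constant $3\pi^2\sigma^2/2$ are familiar from walks confined to tubes and from branching processes (Mogul'skii, 1974; Kesten, 1978; Fang and Zeitouni, 2010). A different mechanism, control of the variance, appears in channel coding (Wagner et al., 2020) and for controlled martingales (Armstrong and Zeitouni, 2016).

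## 2 Problem Setup

### 2.1 Active Binary Hypothesis Testing

An action $a\in\mathcal A$ yields an outcome in a finite set, with law $P_a$ under hypothesis 0 and $Q_a$ under hypothesis 1. Given the action and the hypothesis, the outcome is independent of the past. Fix $\alpha\in\mathbb R$. After $n$ actions the learner makes a guess, and its risk is

$$P(\text{guess }1)+e^{\alpha n}\,Q(\text{guess }0).$$

For $\alpha=0$ this is twice the Bayes error under a uniform prior. Other values of $\alpha$ trace the trade-off between the two error exponents.

Let $R_n^{\rm ad}$ be the infimum of the risk over all policies. Let $R_n^{\rm na}$ be the infimum over action sequences fixed in advance. Randomization lowers neither, as one sees by conditioning on the seed. The *gain of adaptivity* is $G_n=R_n^{\rm na}/R_n^{\rm ad}$.

### 2.2 Chernoff Tilts

Put $\xi_a=\log(Q_a/P_a)+\alpha$ and, for $p\in[0,1]$,

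$$M_a(p)=\mathbb E_{P_a}e^{p\xi_a},\qquad C=-\inf_{a,p}\log M_a(p),\qquad h_a(p)=C+\log M_a(p)\ge0 .$$

**Assumption 1.** There are $B,v_0>0$ such that, for every $a$, the laws $P_a$ and $Q_a$ have the same support, $|\xi_a|\le B$ on it, and $\operatorname{Var}_{P_a}\xi_a\ge v_0$. Moreover $C>\max\{0,-\alpha\}$.

For finite $\mathcal A$ and $\alpha=0$, this says only that $P_a\ne Q_a$ have the same support. The assumption is in force throughout. Implicit constants may depend on the instance, but not on $n$.

Write $\mathbb E_a^p$ for expectation under the reweighted law $P_ae^{p\xi_a}/M_a(p)$, and let $v_a(p)=\mathbb E_a^p\xi_a^2$. The variance of $\xi_a$ under this law is at least $\sigma_0^2:=e^{-2B}v_0$, so $h_a$ is strictly convex. Also $h_a(0)$ and $h_a(1)$ are positive.

**Definition 2 (Optimal Tilts).** An action $a$ is *optimal* if $h_a$ has a zero. That zero $\lambda_a\in(0,1)$ is its *tilt*, and $\sigma_a^2=v_a(\lambda_a)=h_a''(\lambda_a)$ is its *variance*.

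For an optimal action, $\mathbb E_a^{\lambda_a}\xi_a=0$. When $\mathcal A$ is finite, list the distinct optimal tilts as $\lambda_1<\dots<\lambda_m$. Let $\sigma_j^2$ and $\tau_j^2$ be the largest and smallest variances among optimal actions with tilt $\lambda_j$, and let $a_j$ attain $\sigma_j^2$. Set

$$\varrho=\max_j\sigma_j^2/\tau_j^2 .$$

In particular, $\varrho=1$ if distinct optimal actions have distinct tilts.

### 2.3 Budget-Augmented Formulation

The budget $b_i$ is the sum of the first $i$ observed values of $\xi$, with $b_0=0$. With the likelihood-ratio decision, a policy has risk $\mathbb E_PU(b_n)$, where

$$U(b)=\min\{1,e^b\}=\min_{p\in[0,1]}e^{pb}.$$

Backward induction gives $R_n^{\rm ad}=e^{-nC}V_n(0)$, where

$$V_0=U,\qquad V_{t+1}=\inf_aT_aV_t,\qquad T_af(b)=e^C\,\mathbb E_{P_a}f(b+\xi_a).$$

We will often use the reweighting identity

$$T_af(b)=e^{h_a(p)}\,\mathbb E_a^p\big[e^{-p\xi_a}f(b+\xi_a)\big].\tag{1}$$

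Our baseline is the following form of the estimate of Bahadur and Ranga Rao (1960), proved in Appendix A.2.

**Proposition 3.** If an optimal action exists, then $R_n^{\rm na}=\Theta(n^{-1/2}e^{-nC})$.

## 3 Adaptive Testing with Finitely Many Actions

### 3.1 One or Two Optimal Tilts

**Algorithm.** If $m=1$, repeat $a_1$. If $m=2$, use the following rule.

> **Algorithm 1: Two-Tilt Switching**
> 1. Play $a_1$ until the budget falls below $-1$.
> 2. Play $a_2$ until the budget rises above $1$, then return to Step 1.
> 3. After $n$ actions in total, stop and guess 1 if and only if $b_n>0$.

**Theoretical Result.**

**Theorem 4.** If $\mathcal A$ is finite and $m\le2$, this policy has risk $O(n^{-(m-1/2)}e^{-nC})$.

The case $m=2$ arises naturally from symmetry. Suppose two Bernoulli arms have known means $\mu\ne\mu'$ in $(0,1)$, and the learner must decide which arm has which mean. Both arms are optimal, and their tilts differ unless $\mu+\mu'=1$ (Appendix A.3).

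### 3.2 Three or More Optimal Tilts

**Algorithm.** Let $\gamma_1=\gamma_m=0$, and let $(\gamma_2,\dots,\gamma_{m-1})\in[0,\infty)^{m-2}$ minimize

$$\frac12\sum_{j=1}^{m-1}\frac{(\gamma_{j+1}-\gamma_j)^2}{\lambda_{j+1}-\lambda_j}-\sqrt6\,\pi\sum_{j=2}^{m-1}\sigma_j\sqrt{\gamma_j}.$$

This function is coercive and strictly convex. Its minimizer is therefore unique, and it has positive coordinates because the square root has infinite slope at zero. Define

$$x_j=\frac{\gamma_{j+1}-\gamma_j}{\lambda_{j+1}-\lambda_j},\qquad w_j=x_{j-1}-x_j,\qquad \kappa=\max_j\gamma_j .$$

The first-order conditions are

$$w_j>0,\qquad \gamma_jw_j^2=\tfrac32\pi^2\sigma_j^2\qquad(1<j<m).\tag{2}$$

For $m=3$ they give

$$\kappa=\Big(\frac{3\pi^2\sigma_2^2}{2}\Big)^{1/3}\Big(\frac{(\lambda_2-\lambda_1)(\lambda_3-\lambda_2)}{\lambda_3-\lambda_1}\Big)^{2/3}.$$

Fix $\theta\in(0,1)$ and put $L_j(t,b)=\lambda_jb-\theta\gamma_jt^{1/3}$. For $j\in\{1,m\}$, let $W_t^j(b)=e^{\lambda_jb}$. For $1<j<m$, let

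$$z_j(t,b)=\frac{bt^{-1/3}-\theta(x_{j-1}+x_j)/2}{w_j},\qquad W_t^j(b)=\begin{cases}e^{L_j(t,b)}\cos(\pi z_j(t,b)),&|z_j(t,b)|\le\frac{1+\theta}4,\\+\infty,&\text{otherwise.}\end{cases}$$

> **Algorithm 2: Multi-Tilt Switching**
> 1. Input: $\theta\in(0,1)$ and a sufficiently large constant $t_0$.
> 2. With $k$ actions left and budget $b$, play $a_j$ for an index $j$ minimizing $W^j_{t_0+k}(b)$.
> 3. After $n$ actions, guess 1 if and only if $b_n>0$.

**Theoretical Result.**

**Theorem 5.** Let $\mathcal A$ be finite and $m\ge3$. For each $\theta\in(0,1)$ there is a $t_0$ for which Algorithm 2 has risk $O(e^{-nC-\theta\kappa n^{1/3}})$.

Three optimal tilts require a coincidence among the experiments, but one that already occurs with three coins (Appendix A.3). Hence no polynomial bound on $G_n$ holds for all finite action sets.

## 4 Information-Theoretic Lower Bounds

**Theorem 6.** Let $\mathcal A$ be finite.

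- If $m\le2$, then $R_n^{\rm ad}=\Omega(n^{-\nu}e^{-nC})$, where $\nu=(m-\frac12)\varrho$.
- If $m\ge3$, then $R_n^{\rm ad}\ge\exp(-nC-(\kappa+o(1))n^{1/3})$.

Proposition 3 and Theorems 4–6 give the following classification.

**Corollary 7.** For finite $\mathcal A$, the gain of adaptivity is as follows.

| Optimal tilts | Gain $G_n$ |
|---|---|
| $m=1$, $\varrho=1$ | $\Theta(1)$ |
| $m=2$, $\varrho=1$ | $\Theta(n)$ |
| $m\le2$, $\varrho>1$ | $\Omega(n^{m-1})$ and $O(n^{\nu-1/2})$ |
| $m\ge3$ | $\exp((\kappa+o(1))n^{1/3})$ |

Thus the gain is polynomially bounded if and only if $m\le2$. In the third row we do not determine the exact degree.

For the two Bernoulli arms, the optimal Bayes error is $\Theta(n^{-3/2}e^{-nC})$ if $\mu+\mu'\ne1$, and $\Theta(n^{-1/2}e^{-nC})$ otherwise.

## 5 Adaptive Testing with Infinitely Many Actions

**Algorithm.** Suppose that every $p$ in an interval $[\lambda_-,\lambda_+]$ of positive length is the tilt of an optimal action $a(p)$. Let $\Gamma(p)=(p-\lambda_-)(\lambda_+-p)$, $\epsilon=\min\{1,\sigma_0^2/4\}$ and $t_0=\lceil1+B^4\rceil$.

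> **Algorithm 3: Continuous-Tilt Switching**
> 1. With $k$ actions left and budget $b$, play $a(p)$ for the $p\in[\lambda_-,\lambda_+]$ minimizing $pb-\epsilon\sqrt{t_0+k}\,\Gamma(p)$.
> 2. After $n$ actions, guess 1 if and only if $b_n>0$.

**Theoretical Result.**

**Theorem 8.** For every action set, $R_n^{\rm ad}\ge e^{-nC-2B\sqrt{n+1}}$. If the optimal tilts contain $[\lambda_-,\lambda_+]$, then Algorithm 3 has risk

$$O\big(e^{-nC-\epsilon(\lambda_+-\lambda_-)^2\sqrt n/4}\big),$$

and so $G_n=e^{\Theta(\sqrt n)}$.

The order of the first bound also follows from the usual martingale argument. The new point is that it is attained. Appendix A.3 gives a family of coins satisfying the hypothesis.

## 6 Theoretical Analysis

This section explains the arguments. The complete proofs are in the appendix.

### 6.1 Analysis of the Upper Bounds

**Proof Sketch of Theorems 4 and 5.** Playing an optimal action with tilt $\lambda$ preserves $e^{\lambda b}$, after normalization by $e^C$. Under the reweighted law the budget is a centered walk. Switching at budget $b$ from tilt $\lambda$ to tilt $\lambda'$ multiplies the bound by $e^{(\lambda'-\lambda)b}$. A switch in the right direction therefore acts like killing the walk.

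With two tilts the walk is killed on one side. The probability of surviving and ending near zero is of order $n^{-3/2}$.

A middle tilt allows killing on both sides of an interval of width $w$. Staying inside costs $e^{-\Theta(n/w^2)}$, and leaving costs $e^{-\Theta(w)}$. These balance at $w\asymp n^{1/3}$. Making the costs agree at every remaining time gives (2).

### 6.2 Analysis of the Lower Bounds

**Proof Sketch of Theorem 6.** We bound $V_t$ below by $e^{u_t}$ with $u_t$ concave, and reweight each step using the local slope $p=u_t'(b)$. This reduces the Bellman inequality to

$$u_{t+1}-u_t\le h_a(p)-\tfrac12v_a(p)\cdot(\text{local curvature of }u_t).$$

Away from the optimal tilts, $h_a$ pays for the curvature, whichever action is used. Near each optimal tilt the slope must change slowly, and the cost of doing so reproduces (2).

### 6.3 Analysis of the Infinite-Action Setting

**Proof Sketch of Theorem 8.** With an interval of tilts, the policy can make a profitable switch at every step. Each switch has size of order $t^{-1/2}$, and the profits sum to order $\sqrt n$.

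## 7 Conclusion

Adaptivity leaves the exponent of a binary test unchanged, but its effect on the error ranges over four scales: constant, polynomial, $e^{\Theta(n^{1/3})}$ and $e^{\Theta(\sqrt n)}$. For finite action sets, the number of optimal tilts decides whether the gain is polynomial, and a convex program gives the constant when it is not. The exact degree when $m\le2$ and $\varrho>1$ remains open, as does a complete classification for infinite action sets.

---

# Appendix

## A Discussions of Budget-Augmented Testing

### A.1 A Comparison Principle

**Lemma 9.** Let $(W_t)_{t\ge t_0}$ be positive functions and let $c>0$.

1. Suppose $W_{t_0}\ge cU$, and for each $t,b$ some action satisfies $T_aW_t(b)\le W_{t+1}(b)$. The policy that plays this action when $t+1-t_0$ steps remain has risk at most $c^{-1}e^{-nC}W_{t_0+n}(0)$.
2. Suppose $cW_{t_0}\le U$ and $T_aW_t\ge W_{t+1}$ for all $a,t$. Then $R_n^{\rm ad}\ge c\,e^{-nC}W_{t_0+n}(0)$.

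*Proof.* Each $T_a$ is linear and monotone. Induct on the number of remaining steps. ∎

### A.2 Proof of Proposition 3

For a fixed sequence of actions and any $p\in[0,1]$, identity (1) shows that the risk equals

$$e^{-nC}\,e^{H(p)}\,\mathbb E^p\big[e^{-pb_n}U(b_n)\big].$$

Here $H\ge0$ is the sum of the functions $h_a$ along the sequence. Under $\mathbb E^p$ the increments are independent, and $\mathbb E^pb_n=H'(p)$.

For the upper bound, repeat an optimal action and take $p=\lambda_a$. The integrand is at most $e^{-c|b_n|}$ for some $c>0$, so Lemma 12 bounds the expectation by $O(n^{-1/2})$.

For the lower bound, let $p$ minimize $H$ on $[0,1]$. Then $H'(p)=0$ if $p$ is interior, $H'(p)\ge0$ if $p=0$, and $H'(p)\le0$ if $p=1$. In each case the integrand is at least $e^{-K}$ on the event $|b_n-H'(p)|\le K$. By Lemma 12, for a suitable constant $K$ this event has probability $\Omega(n^{-1/2})$, uniformly in the sequence. ∎

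### A.3 Examples

Take $\alpha=0$.

**Two arms.** Let $P=\mathrm{Ber}(\mu)$ and $Q=\mathrm{Ber}(\mu')$ with $\mu<\mu'$. Write $\mu'/\mu=e^{2s}$ and $(1-\mu)/(1-\mu')=e^{2s'}$. Since

$$\mu'-\mu=2\sqrt{\mu\mu'}\,\sinh s=2\sqrt{(1-\mu)(1-\mu')}\,\sinh s',$$

we have

$$M'(1/2)=(\mu'-\mu)\Big(\frac s{\sinh s}-\frac{s'}{\sinh s'}\Big).$$

This vanishes exactly when $s=s'$, that is, when $\mu+\mu'=1$. The other arm interchanges $P$ and $Q$, which replaces $M(p)$ by $M(1-p)$. So $\varrho=1$, and $m=2$ exactly when $\mu+\mu'\ne1$.

**Three coins and a continuum.** Fix $C>0$. For $r\in(0,1)$, let $\mu_r<r<\mu_r'$ be the two solutions of $\mathrm{KL}(\mathrm{Ber}(r)\,\|\,\mathrm{Ber}(\cdot))=C$. Let action $r$ have laws $\mathrm{Ber}(\mu_r)$ and $\mathrm{Ber}(\mu_r')$.

For some $\lambda(r)\in(0,1)$, continuous in $r$, the reweighted law is $\mathrm{Ber}(r)$. Under this law $\xi$ has mean $C-C=0$. Hence $\lambda(r)$ minimizes $M_r$, and $-\log M_r(\lambda(r))=C$.

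By symmetry, $\lambda(1-r)=1-\lambda(r)$. The two divergences can agree with $\mu_r+\mu_r'=1$ only if $r=1/2$. By the previous example, $\lambda(r)\ne1/2$ for $r\ne1/2$. Therefore the action set $\{\frac14,\frac12,\frac34\}$ has $m=3$, and the action set $[\frac14,\frac34]$ satisfies the hypothesis of Theorem 8.

## B Proofs for Section 3

### B.1 Proof of Theorem 4

The case $m=1$ was proved in Appendix A.2. Let $m=2$.

Suppose Algorithm 1 is playing $a_j$ at budget $b$ with $t$ steps left. Let $F_t^j(b)$ be its expected terminal utility under hypothesis 0, multiplied by $e^{tC-\lambda_jb}$. Let $\omega_t$ be the supremum of $F_t^1$ over $[0,1+B]$ and of $F_t^2$ over $[-1-B,0]$. The risk is at most $e^{-nC}\omega_n$.

Let $N$ be the time of the next switch. Applying (1) up to time $\min\{N,t\}$ gives

$$F_t^1(b)=\mathbb E_{a_1}^{\lambda_1}\big[e^{-\lambda_1b_t}U(b_t);\,N>t\big]+\mathbb E_{a_1}^{\lambda_1}\big[e^{(\lambda_2-\lambda_1)b_N}F^2_{t-N}(b_N);\,N\le t\big].$$

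The same identity holds with the indices interchanged. In both cases the exponential factor in the second term is at most $\zeta:=e^{-(\lambda_2-\lambda_1)}<1$. Since $e^{-\lambda_jb}U(b)\le1$, induction gives $\omega_t\le1$.

We have $e^{-\lambda_jb}U(b)\le e^{-c|b|}$. Summing Lemma 13 over unit intervals shows that the first term is $O((t+1)^{-3/2})$. On the event $N=k$, the walk survives $k-1$ steps and is then within $B$ of the threshold. So Lemma 13 also gives $\Pr(N=k)=O(k^{-3/2})$.

Choose $\delta\in(0,1)$ with $\zeta':=\zeta(1-\delta)^{-3/2}<1$. Splitting at $N=\delta t$, we obtain for $t\ge1$

$$\omega_t\le\zeta\max_{1\le k\le\delta t}\omega_{t-k}+K(t+1)^{-3/2}\Big(1+\sum_{i<t}\omega_i\Big),$$

where $K$ is a constant and an empty maximum is zero.

Suppose $\omega_i\le L(i+1)^{-3/2}$ for all $i<t$. For any integer $J\ge1$, the sum is at most $J+2LJ^{-1/2}$. Hence

$$(t+1)^{3/2}\omega_t\le(\zeta'+2KJ^{-1/2})L+K(1+J).$$

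Choose $J$ so that the coefficient of $L$ is less than one. Then choose $L\ge1$ so that the right side is at most $L$. Induction gives $\omega_n=O(n^{-3/2})$. ∎

### B.2 Proof of Theorem 5

Let $W_t=\min_jW_t^j$. We verify the first part of Lemma 9.

The numbers $x_j$ decrease in $j$. Hence $L_j(t,\cdot)$ is the smallest of the $m$ lines on the cell

$$[\theta x_jt^{1/3},\ \theta x_{j-1}t^{1/3}],$$

with the convention $x_0=+\infty$ and $x_m=-\infty$. For $1<j<m$, this cell is $\{|z_j|\le\theta/2\}$, and $W_t^j$ is finite on it. With $c_\theta=\cos(\pi(1+\theta)/4)>0$, it follows that

$$c_\theta\,e^{\min_jL_j}\le W_t\le e^{\min_jL_j}.\tag{3}$$

In particular, $W_{t_0}\ge cU$ for some $c>0$ depending on $t_0$, and $W_t(0)\le e^{-\theta\kappa t^{1/3}}$.

Let $j$ attain the minimum defining $W_{t+1}(b)$. If $j\in\{1,m\}$, then $T_{a_j}W_t(b)\le e^{\lambda_jb}=W_{t+1}(b)$.

Suppose $1<j<m$. By (3), at $(t+1,b)$ the line $L_j$ exceeds each of $L_{j\pm1}$ by at most $\log(1/c_\theta)$. So $b$ is within $O(1)$ of cell $j$, and $|z_j(t+1,b)|\le\theta/2+O(t^{-1/3})$. For large $t$, the function $W_t^j$ is therefore finite on $[b-B,b+B]$.

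Under $\mathbb E_{a_j}^{\lambda_j}$ the increment has mean zero and variance $\sigma_j^2$. Identity (1), Taylor's formula and (2) give

$$\frac{T_{a_j}W_t^j(b)}{W_t^j(b)}=1-\frac{\pi^2\sigma_j^2}{2w_j^2}t^{-2/3}+O(t^{-1})=1-\frac{\gamma_j}3t^{-2/3}+O(t^{-1}).$$

Since $b=O(t^{1/3})$, one time step changes $z_j$ by $O(t^{-1})$. Thus

$$\frac{W_{t+1}^j(b)}{W_t^j(b)}=1-\frac{\theta\gamma_j}3t^{-2/3}+O(t^{-1}).$$

As $\theta<1$, for all large $t$ we get $T_{a_j}W_t(b)\le T_{a_j}W_t^j(b)\le W_{t+1}(b)$. Lemma 9 completes the proof. ∎

## C Proofs for Section 4

### C.1 Lemmas for Theorem 6

**Lemma 10.** Let $u$ have a locally Lipschitz derivative. Suppose that $p=u'(b)\in[0,1]$ and that $u''\ge-g$ almost everywhere on $[b-B,b+B]$. Then for every $a$,

$$\log T_ae^u(b)-u(b)\ge h_a(p)-\tfrac12v_a(p)\,g .$$

*Proof.* For $|\xi|\le B$ we have $u(b+\xi)-p\xi\ge u(b)-g\xi^2/2$. Apply (1) and Jensen's inequality. ∎

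**Lemma 11.** Let $J$ be $[0,1]$, or an open subinterval at both ends of which $|\psi'|\to\infty$. Let $\psi\in C^3(J)$ satisfy $\psi''>0$. Put

$$u(b)=\min_{p\in J}\{pb+\psi(p)\},$$

with minimizer $p(b)$. Then $u'=p(\cdot)$, and $u''\ge-1/\psi''(p(\cdot))$ almost everywhere. If also $\psi''>4B^2$ and $|\psi'''|\le4(\psi'')^{3/2}$, then Lemma 10 applies at $b$ with

$$g=\big(\sqrt{\psi''(p(b))}-2B\big)^{-2}.$$

*Proof.* Where the minimizer is interior, $b=-\psi'(p(b))$, so $p'=-1/\psi''$. On the remaining half-lines it is constant. This gives the first claim. The function $r=\sqrt{\psi''(p(\cdot))}$ satisfies $|r'|\le|\psi'''|/(2(\psi'')^{3/2})\le2$. Hence $r\ge r(b)-2B$ on $[b-B,b+B]$. ∎

### C.2 Proof of Theorem 6 for $m\ge3$

**Step 1: the comparison function.** Fix $\eta\in(0,1]$. Let $\gamma(\cdot)$ interpolate the points $(\lambda_j,\gamma_j)$ linearly, with its first and last pieces extended to $[0,1]$. Its maximum is $\kappa$. For an affine function $\mathsf a$,

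$$-\gamma(p)=\mathsf a(p)+\tfrac12\sum_{1<j<m}w_j|p-\lambda_j| .$$

Let $\ell(z)=z\arctan z-\frac12\log(1+z^2)$. Then

$$\ell'(z)=\arctan z,\qquad \ell(z)\ge\tfrac\pi2|z|-1-\log(1+|z|).$$

Put $s_1(t)=s_m(t)=\sqrt t$, and $s_j(t)=w_jt^{1/3}/\pi$ for $1<j<m$. For a constant $K$ chosen below, define

$$\psi_t(p)=\frac K2p^2-\eta t^{1/3}+(1+\eta)\Big[\sum_{j=1}^m\ell\big(s_j(t)(p-\lambda_j)\big)+t^{1/3}\mathsf a(p)-\frac\pi2\sqrt t\,(\lambda_m-\lambda_1)\Big],$$

and let $u_t(b)=\min_{p\in[0,1]}\{pb+\psi_t(p)\}$.

Write $d(p)$ for the distance from $p$ to $[\lambda_1,\lambda_m]$. We have $|p-\lambda_1|+|p-\lambda_m|=\lambda_m-\lambda_1+2d(p)$. The two properties of $\ell$ therefore give

$$\psi_t(p)\ge-\big(\eta+(1+\eta)\kappa\big)t^{1/3}-O(\log t),\tag{4}$$

$$\partial_t\psi_t(p)\le-\tfrac13\big(\eta+(1+\eta)\gamma(p)\big)t^{-2/3}+\pi\,d(p)\,t^{-1/2}.\tag{5}$$

Moreover,

$$\psi_t''(p)=K+(1+\eta)\sum_j\frac1{(p-\lambda_j)^2+s_j(t)^{-2}} .$$

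Each fraction $F$ in this sum satisfies $|F'|\le2F^{3/2}$. So Lemma 11 applies when $K>4B^2$.

**Step 2: reduction to one inequality.** For $p=u_t'(b)$ we have $u_{t+1}(b)-u_t(b)\le\psi_{t+1}(p)-\psi_t(p)$. By Lemmas 10 and 11, the relation $T_ae^{u_t}\ge e^{u_{t+1}}$ follows from

$$\psi_{t+1}(p)-\psi_t(p)\le h_a(p)-\frac{v_a(p)}{2\big(\sqrt{\psi_t''(p)}-2B\big)^2}\qquad\text{for all }p\in[0,1].\tag{6}$$

**Step 3: verification.** Call $(a,p)$ *close* if $a$ is optimal and $y:=p-\lambda_a$ satisfies $|y|\le\delta$. Choose $\delta$ so that all close pairs satisfy

$$h_a(p)\ge(1-\eta/8)\,\sigma_a^2y^2/2,\qquad v_a(p)\le(1+\eta/8)\,\sigma_a^2 .$$

Since $\mathcal A$ is finite, all other pairs have $h_a(p)\ge h_0$ for some $h_0>0$. Choose $K>4B^2$ so large that

$$(1-2B/\sqrt K)^{-2}\le1+\eta/8,\qquad B^2(\sqrt K-2B)^{-2}\le h_0 .$$

For a pair that is not close, the right side of (6) is at least $h_0/2$. By (5), the left side is at most $O(t^{-1/2})$. So (6) holds for large $t$.

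Consider a close pair with $\lambda_a=\lambda_j$. Since $(1+\eta/8)^2/(1+\eta)\le1-\eta/4$, the right side of (6) is at least

$$\frac{\eta\sigma_a^2}{16}y^2-\frac{\sigma_j^2}{2s_j(t)^2}\ \ge\ \frac{\eta\sigma_a^2}{16}y^2-\frac{\gamma_j}3t^{-2/3}-O(t^{-1}).$$

Here we used (2) for $1<j<m$, and $s_j(t)^2=t$ for $j\in\{1,m\}$.

We have $\gamma(p)\ge\gamma_j-O(|y|)$ and $d(p)\le|y|$. By (5), the left side of (6) is at most

$$-\frac{\gamma_j+\eta}3t^{-2/3}+O\big(|y|t^{-1/2}+t^{-5/3}\big)\ \le\ -\frac{\gamma_j+\eta}3t^{-2/3}+\frac{\eta\sigma_a^2}{16}y^2+O(t^{-1}).$$

The term $\eta t^{-2/3}/3$ dominates the errors. Thus (6) holds for all $t\ge t_0$, for some $t_0$.

**Step 4: conclusion.** We have $u_{t_0}(b)\le\min\{\psi_{t_0}(0),\,b+\psi_{t_0}(1)\}$, so $ce^{u_{t_0}}\le U$ for some $c>0$. Lemma 9 and (4) give

$$\log R_n^{\rm ad}\ge-nC-\big(\eta+(1+\eta)\kappa\big)n^{1/3}-O(\log n).$$

Since $\eta$ is arbitrary, the claim follows. ∎

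### C.3 Proof of Theorem 6 for $m\le2$

**Step 1: a stationary profile.** If $m=1$, let $\phi(b)=\lambda_1b$. If $m=2$, let $\phi(b)=\min_{p\in(\lambda_1,\lambda_2)}\{pb+\psi(p)\}$, where

$$\psi''(p)=K_0+\sum_{j=1}^2\big(|p-\lambda_j|^{-2}+|p-\lambda_j|^{-3/2}\big).$$

The rest of this step concerns $m=2$. Lemma 11 applies for $K_0>4B^2$. Denote its curvature bound by $g_\phi(b)$. We claim that for large $K_0$,

$$h_a(\phi'(b))-\tfrac12v_a(\phi'(b))\,g_\phi(b)>0\qquad\text{for all }a,b.\tag{7}$$

Suppose $a$ is optimal and $y=|\phi'(b)-\lambda_a|$ is small. Then $g_\phi(b)\le y^2(1-\sqrt y+O(y))$, uniformly in $K_0$. The left side of (7) is at least $\sigma_a^2y^{5/2}/2-O(y^3)$, which is positive for $y\le\delta$, with $\delta$ independent of $K_0$. In all other cases $h_a(\phi'(b))$ is bounded below by a positive constant, and a large $K_0$ gives (7). Fix such a $K_0$.

Let $A(b)=\phi'(b)-\lambda_1$. As $b\to+\infty$, the relation $b=-\psi'(\phi'(b))$ gives $b=A^{-1}+2A^{-1/2}+O(1)$. Also $A'=-1/\psi''=-A^2+A^{5/2}+O(A^3)$, and $|A''|=|\psi'''|/(\psi'')^3$. Thus for large $b$,

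$$bA=1+O(b^{-1/2}),\qquad A^2+A'\ge\tfrac12b^{-5/2},\qquad A'=O(b^{-2}),\qquad A''=O(b^{-3}).\tag{8}$$

As $b\to-\infty$, the same estimates hold for $\phi'-\lambda_2$, with powers of $|b|$.

**Step 2: the comparison function.** Let $\tau(b)=\tau_1$ for $b\ge0$ and $\tau(b)=\tau_m$ for $b<0$. Define

$$f_t(b)=\phi(b)-\frac{b^2}{2\tau(b)^2t}-\frac{b^4}{t^{9/4}}-\nu\log t+Kt^{-1/4}.$$

This function is strictly concave. The interval $J_t=\{b:f_t'(b)\in[0,1]\}$ contains zero and lies in $[-t^{3/4},t^{3/4}]$. Let $u_t$ equal $f_t$ on $J_t$, continued with slope 1 on the left and slope 0 on the right.

Then $ce^{u_{t_0}}\le U$ for some $c>0$, and $u_t(0)=-\nu\log t+O(1)$. Put $p=u_t'(b)$, and let $g$ be the essential supremum of $-u_t''$ on $[b-B,b+B]$. By Lemmas 9 and 10, it suffices to prove for large $t$ that

$$\Delta:=u_{t+1}(b)-u_t(b)\le h_a(p)-\tfrac12v_a(p)\,g\qquad\text{for all }a,b.\tag{9}$$

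We will choose a large constant $b_0$, then $K$, then $t_0$.

By the envelope theorem, $\partial_tu_t(b)$ equals $\partial_tf_t$ at the projection of $b$ onto $J_t$. Hence $\Delta\le O(t^{-1/4})$ for every $b$.

**Step 3: large and bounded budgets.** Suppose $|b|>t^{0.74}$. For large $t$, the quartic term puts $p$ at distance at least $t^{-0.03}$ from $[\lambda_1,\lambda_m]$. So $h_a(p)=\Omega(t^{-0.06})$ for every action. Since $g=O(t^{-3/4})$, inequality (9) holds.

For $|b|\le t^{0.74}$ and large $t$, both $u_t$ and $u_{t+1}$ agree with $f_t$ and $f_{t+1}$ on $[b-B,b+B]$.

Suppose $m=2$ and $|b|\le b_0$. As $t\to\infty$, we have uniformly $p\to\phi'(b)$, $g\le g_\phi(b)+o(1)$ and $\Delta\to0$. Thus (9) follows from (7) and compactness.

**Step 4: the remaining budgets.** It remains to treat $m=1$ with $|b|\le t^{0.74}$, and $m=2$ with $b_0\le b\le t^{0.74}$. The case $m=2$ with negative $b$ is symmetric. When $m=1$, set $A=0$ and omit all terms below that contain negative powers of $b$. Write

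$$y=p-\lambda_1=A+D,\qquad D=-\frac b{\tau_1^2t}-\frac{4b^3}{t^{9/4}} .$$

For large $b_0$ and $t$, both $|y|$ and $g$ are as small as we wish. Unless $a$ is optimal with tilt $\lambda_1$, the value $h_a(p)$ is then bounded away from zero, and (9) holds.

Let $a$ be optimal with tilt $\lambda_1$, so that $\tau_1^2\le\sigma_a^2\le\sigma_1^2$. We use Taylor's formula and the bound $|y||f_t''|\le|y|^3+|f_t''|^{3/2}$. With the supremum taken over $[b-B,b+B]$,

$$h_a(p)-\tfrac12v_a(p)g\ \ge\ \frac{\sigma_a^2}2\big(y^2+f_t''\big)-O\big(|y|^3+|f_t''|^{3/2}+\sup|f_t'''|\big).$$

By (8), the error term is

$$O\big(b^{-3}+t^{-3/2}+|b|^3t^{-3}+|b|^9t^{-27/4}\big).$$

Expand $y^2+f_t''=(A^2+A')+(2AD+D')+D^2$. The first part is bounded below in (8). The other two satisfy

$$\frac{\sigma_a^2}2(2AD+D')\ge-\frac\nu t-O\big(b^{-1/2}t^{-1}+b^2t^{-9/4}\big),$$

$$\frac{\sigma_a^2}2D^2\ge\frac{b^2}{2\tau_1^2t^2}+\frac{4b^4}{t^{13/4}}+\frac{8\tau_1^2b^6}{t^{9/2}} .$$

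The first of these uses $(2m-1)\sigma_a^2/(2\tau_1^2)\le\nu$. On the other side of (9), for $t\ge2$,

$$\Delta\le\frac{b^2}{2\tau_1^2t^2}+\frac{9b^4}{4t^{13/4}}-\frac\nu t+\frac\nu{2t^2}-\frac K8t^{-5/4}.$$

The right side of (9) therefore exceeds the left side by at least

$$c\big(b^{-5/2}+b^4t^{-13/4}+b^6t^{-9/2}\big)+\frac K8t^{-5/4}-O(E),$$

where

$$E=b^{-3}+|b|^9t^{-27/4}+t^{-3/2}+b^{-1/2}t^{-1}+b^2t^{-9/4}+|b|^3t^{-3}.$$

Neither $c>0$ nor the implicit constant depends on $K$ or on the choice of a large $b_0$.

The first term of $E$ is at most $b_0^{-1/2}b^{-5/2}$, and the second is at most $t^{-0.03}b^6t^{-9/2}$. Both are absorbed for large $b_0$ and $t$. The third is at most $t^{-5/4}$. For the last three,

$$b^{-1/2}t^{-1}=(b^{-5/2})^{1/5}(t^{-5/4})^{4/5},$$

$$b^2t^{-9/4}=(b^4t^{-13/4})^{1/2}(t^{-5/4})^{1/2},$$

$$|b|^3t^{-3}\le(b^4t^{-13/4})^{3/4}(t^{-5/4})^{1/4}.$$

By Young's inequality, each is bounded by an arbitrarily small multiple of a positive term above, plus $O(t^{-5/4})$. A large $K$ absorbs the remainder. This proves (9). ∎

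## D Proofs for Section 5

### D.1 Proof of the Lower Bound in Theorem 8

For $t\ge1$, let $\psi_t(p)=B\sqrt t\,(p^2-2)$ and $u_t(b)=\min_{p\in[0,1]}\{pb+\psi_t(p)\}$. Then $e^{u_1}\le U$, and

$$u_{t+1}-u_t\le-B(\sqrt{t+1}-\sqrt t)\le-\frac B{3\sqrt t}.$$

By the first part of Lemma 11, $u_t''\ge-1/(2B\sqrt t)$. Since $h_a\ge0$ and $v_a\le B^2$, Lemma 10 gives $\log T_ae^{u_t}-u_t\ge-B/(4\sqrt t)$. Lemma 9 now applies, and $u_{n+1}(0)=-2B\sqrt{n+1}$. ∎

### D.2 Proof of the Upper Bound in Theorem 8

Let $u_t(b)=\min_{p\in[\lambda_-,\lambda_+]}\{pb-\epsilon\sqrt t\,\Gamma(p)\}$. Then $e^{u_{t_0}}\ge cU$ for some $c>0$, and $u_t(0)=-\epsilon(\lambda_+-\lambda_-)^2\sqrt t/4$.

Fix $t\ge t_0$. Let $p$ attain $u_{t+1}(b)$, and put $a=a(p)$. By Lemma 9 it suffices to show that $T_ae^{u_t}(b)\le e^{u_{t+1}(b)}$.

If $p$ is an endpoint, then $u_t(b+\xi)\le p(b+\xi)=u_{t+1}(b)+p\xi$, and (1) gives the claim.

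Otherwise $b=\epsilon\sqrt{t+1}\,\Gamma'(p)$. Write $\Gamma=\Gamma(p)$, and for $|\xi|\le B$ put $\delta=-\Gamma\xi/\sqrt t$. Since $\sqrt t\ge B$, we have $|\delta|\le\Gamma$, so $p+\delta\in[\lambda_-,\lambda_+]$. Using $p+\delta$ in the definition of $u_t$ gives

$$u_t(b+\xi)-u_{t+1}(b)-p\xi\ \le\ \epsilon(\sqrt{t+1}-\sqrt t)\big(\Gamma+\delta\,\Gamma'(p)\big)+\delta\xi+\epsilon\sqrt t\,\delta^2 .$$

As $|\Gamma'|\le1$, $\Gamma\le1/4$ and $\epsilon\le1$, the right side is at most $\Gamma(\epsilon-\xi^2/2)/\sqrt t$.

Put $X=\Gamma\xi^2/(2\sqrt t)$. Since $\sqrt t\ge B^2$, we have $X\le1$, and so $e^{-X}\le1-X/2$. By (1),

$$T_ae^{u_t}(b)\le e^{u_{t+1}(b)}\exp\Big(\frac\Gamma{\sqrt t}\Big(\epsilon-\frac{\sigma_a^2}4\Big)\Big)\le e^{u_{t+1}(b)}.$$

The statement about $G_n$ follows from the two bounds and Proposition 3. ∎

## E Other Supporting Lemmas

Both lemmas are standard. We include their short derivations.

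**Lemma 12.** Let $S_n$ be a sum of $n\ge1$ independent centered variables, each bounded by $2B$ and of variance at least $\sigma_0^2$. There are $K,c>0$, depending only on $B$ and $\sigma_0$, such that

$$\Pr(|S_n|\le K)\ge\frac c{\sqrt n},\qquad \sup_x\Pr(S_n\in[x,x+1])\le\frac1{c\sqrt n}.$$

*Proof.* Let $s^2=\operatorname{Var}S_n\asymp n$. By the Berry–Esseen theorem (Feller, 1971, Chapter XVI), the distribution function of $S_n/s$ is uniformly within $O(B/s)$ of the standard normal one. This gives the second bound. It also gives the first when $K$ is large and $s\ge K/2$. For $s<K/2$, use Chebyshev's inequality. ∎

**Lemma 13.** Let $(S_k)$ be a random walk with independent, identically distributed, centered increments, bounded by $B$ and of variance $\sigma^2>0$. For $x,z\ge0$ and $k\ge0$,

$$\Pr\Big(\min_{i\le k}(x+S_i)\ge0,\ x+S_k\in[z,z+1]\Big)=O\big((1+x)(1+z)(k+1)^{-3/2}\big).$$

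*Proof.* We may assume $k\ge3$. Stop $x+S_i$ when it leaves $[0,x+\sqrt k]$. By optional stopping, it exits above with probability at most $(x+B)/\sqrt k$, and the mean exit time is at most $(x+B)(\sqrt k+B)/\sigma^2$. By Markov's inequality, the probability of staying nonnegative for $k$ steps is $O((1+x)/\sqrt k)$.

Split the increments into three nearly equal blocks. On the event in question, the first block stays nonnegative when started from $x$. The last block, reversed and negated, stays nonnegative when started from $z+1$. Given these two blocks, the sum of the middle block must lie in a fixed unit interval. Multiply the three bounds, using Lemma 12 for the middle block. ∎
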